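# Monotone coupling from the past below the cubic barrier for two-rowed contingency tables with equal column sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perfect sampler of Kijima and Matsui for 2 × n contingency tables with total N applies monotone coupling from the past to a chain that updates adjacent columns. It takes O(n³ ln N) steps. We determine how far the exponent 3 can be lowered when the column sums are equal and each row holds at least a fixed fraction of the total. We construct a non-reversible chain on the same tables that is monotone for the same order and changes at most three consecutive columns per step. For large n it coalesces in O(n² ln N) expected steps. Conversely, every chain with uniform stationary distribution that changes boundedly many consecutive columns per step needs Ω(n²) steps, and every reversible one needs Ω(n³).

## 1 Introduction

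Coupling from the past (CFTP) [2] produces an exact sample from the stationary distribution of a Markov chain. When the chain is monotone, only the greatest and least states have to be followed. Kijima and Matsui [3] obtained a monotone chain for two-rowed tables by restricting the heat-bath chain of Dyer and Greenhill [4] to adjacent columns. The thesis [1] presents this sampler and its O(n³ ln N) bound. Its experiments with equal column sums and equal row sums indicate that the bound is tight.

**Table 1.1.** Markov chains for uniform 2 × n tables.

| Work | Columns changed | Margins | Result |
|---|---|---|---|
| Dyer and Greenhill [4] | any two | all | approximate sampling, O(n² ln N) |
| Kijima and Matsui [1, 3] | two adjacent | sorted columns | monotone CFTP, O(n³ ln N) |
| Wilson [5], Lacoin [6] | two adjacent | unit columns, balanced rows | mixing time Θ(n³ ln n), cutoff |
| This paper | at most three consecutive | equal columns, balanced rows | monotone CFTP, O(n² ln N) |

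The factor n³ reflects the diffusion of mass along the columns. We ask whether it is an unavoidable price for being both local and monotone. Call a transition *q-local* if the columns it changes lie among q consecutive columns, and call a chain q-local if all its transitions are. For equal column sums, row sums of bounded ratio and large n, we prove the following.

- There is a monotone 3-local chain with uniform stationary distribution and expected coalescence time O(n² ln N) (Theorems 3.1 and 3.6).
- For fixed q, every q-local chain with uniform stationary distribution needs Ω(n²) steps, and Ω(n³) if it is reversible. If the column sum is at least n, both bounds also hold for monotone chains that may in addition change any two columns (Theorem 4.1).
- For unit column sums, every monotone 2-local chain with uniform stationary distribution is reversible (Theorem 4.2). In that case three columns are necessary for the speed-up.

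Unit column sums give lattice paths in a box. There the new chain is faster than the classical corner-flip chain by a factor of order at least n.

The idea of accelerating a chain by abandoning reversibility is well known. It has been carried out by adding a divergence-free drift [7] and by lifting to a larger state space [8]. The closest work is that of Kapfer and Krauth [9] and of Lei and Krauth [10]. The latter sample n hard spheres on a circle exactly, in O(n² ln n) or O(n²) events, using lifted dynamics and a stopping rule. Our chain has no lifting variable, its ends are closed, and it is monotone. We know of no earlier chain of this kind that beats the cubic bound.

The result concerns the limits of local monotone chains. Other methods sample faster: see [11] for homogeneous two-rowed margins, and [12] for a polynomial-time exact sampler for arbitrary tables. Our monotonicity proof strengthens the "alternating inequalities" of [1, Chapter 4]. Our running-time proof compares the chain with moving barriers, a method used for reversible interfaces in [13].

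Section 2 collects known results. Section 3 constructs and analyses the sampler, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Known results on the convergence of Markov chains

### 2.1 Coupling from the past

An *update function* φ(x, λ) realizes one step of a chain from the state x with a random input λ. It is *monotone* if x ≤ y implies φ(x, λ) ≤ φ(y, λ). A chain is monotone if it has such an update function. Its transition matrix then preserves increasing functions. Throughout, "increasing" is meant in the weak sense.

The *coalescence time* T∗ is the least t for which the composition of the random maps at times −t, …, −1 is constant. Let τ be the mixing time to total variation distance 1/e.

**Theorem 2.1** ([2]; see [1, Chapter 2]). *If T∗ is almost surely finite, the constant value of the composition has the stationary distribution. The time T∗ has the same law as the forward coalescence time, and τ ≤ ⌈e·E[T∗]⌉. For a monotone update function, coalescence occurs exactly when the greatest and least states have the same image.*

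### 2.2 Paths and the pair chain

Let every column sum be s ≥ 1, let N = ns, and let the row sums be r and N − r. A *path* is an integer vector h = (h₀, …, hₙ) whose increments x_j = h_j − h_{j−1} lie in {0, …, s}. Paths are ordered coordinatewise. Values of heights are *admissible* if they give a path.

We identify a table with the cumulative sums of its first row. The set Ξ of tables is then the set of paths with h₀ = 0 and hₙ = r, and the order is that of [1]. Its greatest and least elements are

$$X_U(j)=\min(js,r),\qquad X_L(j)=\max(0,\,r-(n-j)s).$$

Write β_{A,B} for the uniform law on paths with h₀ = A and hₙ = B, and π = β_{0,r}. Let W_m(k) be the number of vectors in {0, …, s}^m with sum k.

The *pair move* at j replaces h_j by a uniform integer in

$$[\max(h_{j-1},\,h_{j+1}-s),\ \min(h_{j-1}+s,\,h_{j+1})].$$

Here and below, a height is always drawn by applying its inverse distribution function to a uniform random number. The pair move is monotone and commutes with adding a constant to the path. The *pair chain* applies it at a uniformly random interior site. This is the chain of [1, 3].

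The following standard facts hold for any number of columns.

**(P1)** Run the pair chain on m columns from h ≥ h′ with the same end heights and the same random numbers. Then Σ_j j(m−j)(h_j − h′_j) contracts in expectation by a factor 1 − 4/m³ per step (cf. [5]). Indeed, the new h_j has mean (h_{j−1} + h_{j+1})/2, so the expected change is −Σ_j(h_j − h′_j)/(m−1).

**(P2)** A uniform path is stochastically increasing in its end heights. To see this, run two ordered copies of the pair chain and let time tend to infinity.

**(P3)** Given h_j, the two parts of a uniform path are independent uniform paths. Hence, for increasing f, the function E[f | h_j] is increasing and Cov(f, h_j) ≥ 0.

**(P4)** The increments of a uniform path are exchangeable. For a uniform path, or for independent identically distributed increments, with mean increment ρ,

$$\Pr(|h_j-h_0-j\rho|\ge\gamma sj)\le 2e^{-2\gamma^2j}.$$

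This is Hoeffding's inequality [14], which also holds for sampling without replacement. For a uniform path, condition on the multiset of increments.

## 3 A perfect sampler for two-rowed tables

### 3.1 Sampling algorithm

Let n ≥ 3. For the analysis we define the chain on the larger set Γ of paths with 0 ≤ h₀ ≤ 2N. It never changes h₀ or hₙ, and the algorithm uses it only on Ξ.

Put z = min(h₁, s), so that z = x₁ whenever h₀ = 0. For 1 ≤ j ≤ n−1 define

$$b_j=h_j+(n-j)x_{j+1}-r,\qquad G_j=(z-x_j)\,b_j .$$

Thus b_j is the amount by which the path would overshoot r if it continued from j with slope x_{j+1}.

For 1 ≤ j ≤ n−2 let g_j = G_j − G_{j+1}. Let g′_j be the average of g_j over the admissible values of h_{j+1}, with the other heights fixed, and let g″_j = g_j − g′_j. Put ε = 1/(720Ns). We use two *tilted moves*.

- **M′_j** draws (h_j, h_{j+1}) with density 1 + εg′_j relative to the uniform law on admissible pairs. It draws h_j from its marginal, and then h_{j+1} by a pair move.
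- **M″_j** draws h_{j+1} with density 1 + εg″_j relative to the uniform law on admissible values.

The densities are evaluated at the new state. Lemma 3.2 shows that they are probability densities.

Let L = ⌈n^{1/5}⌉. One step of our chain performs one of the following, each with probability 1/4:

- (a) a pair move at a uniform site in {1, …, L−1};
- (b) a pair move at a uniform site in {n−L+1, …, n−1};
- (c) M′_j for a uniform j in {1, …, n−2};
- (d) M″_j for a uniform j in {1, …, n−2}.

Denote the update function by φ and the transition matrix by P. The chain is 3-local, and a step reads only h₁ and four consecutive heights. The distribution functions involved are piecewise polynomial, with bounded degree and boundedly many pieces. Bisection therefore performs a step in O(ln(s+1)) arithmetic operations.

**Algorithm 1.**

*Step 1.* Set T = 1.

*Step 2.* Generate those of the inputs λ[−T], …, λ[−1] that have not yet been generated.

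*Step 3.* With these inputs, run φ from X_U and from X_L, from time −T to time 0.

*Step 4.* If the results agree, output that table. Otherwise double T and return to Step 2.

**Theorem 3.1.** *Let n ≥ 3 and let the column sums be equal. Then φ is monotone, and Algorithm 1 stops with probability 1 and outputs a uniform element of Ξ.*

### 3.2 Monotonicity of the Markov chain

Put κ = ε/(4(n−2)), so that κ = Θ(1/(n²s²)).

**Lemma 3.2.**

1. *The function g′_j depends only on h_{j−1}, h_j and h_{j+2}. Its average over admissible (h_j, h_{j+1}) is zero.*
2. *On Γ, both εg′_j and εg″_j have absolute value at most 1/2. If h ≤ h̃ ≤ h + 1, the values of each at h and h̃ differ by at most 1/(20s).*
3. *If ν is a law on Γ such that ν(h) depends only on (h₀, hₙ), then*

$$(\nu P)(h)=\nu(h)\bigl(1+\kappa\,(G_1(h)-G_{n-1}(h))\bigr).\tag{3.1}$$

**Proof.** (1) Since b_j − b_{j+1} = (n−j−1)(x_{j+1} − x_{j+2}), we have

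$$g_j=z(n-j-1)(x_{j+1}-x_{j+2})-x_jb_j+x_{j+1}b_{j+1}.\tag{3.2}$$

The first term averages to zero over h_{j+1}, because z does not depend on h_{j+1}. With a = h_{j−1} − r and k = n − j, the remaining terms involve

$$x_jb_j=ax_j+x_j^2+kx_jx_{j+1},$$

$$x_{j+1}b_{j+1}=ax_{j+1}+x_{j+1}^2+x_jx_{j+1}+(k-1)x_{j+1}x_{j+2}.$$

These have the same average, since the three increments are exchangeable.

(2) All heights lie in [0, 3N], so |b_j| ≤ 4N and |G_j| ≤ 4Ns. Hence |g′_j| and |g″_j| are at most 16Ns.

Between h and h̃, the factor z − x_j changes by at most 2 and b_j by at most n. So G_j changes by at most 9N, and g_j by at most 18N. A common pair move at j+1 preserves h ≤ h̃ ≤ h + 1, so g′_j also changes by at most 18N. Thus g″_j changes by at most 36N, and 36Nε = 1/(20s).

(3) Pair moves preserve ν. The moves M′_j and M″_j multiply it by 1 + εg′_j and 1 + εg″_j respectively. Finally, Σ_j g_j = G₁ − G_{n−1}. ∎

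The next lemma shows that the untilted moves are monotone with room to spare. Fix d ∈ {2, 3}. Let F_{A,B} be the distribution function of the first interior height of a uniform path on d columns from A to B.

**Lemma 3.3.** *Let F = F_{A,B}, and let F̃ be F_{A+1,B} or F_{A,B+1}, whenever it is defined. For every integer k,*

$$F(k)-\tilde F(k)\ \ge\ \tilde F(k)(1-F(k))/(4s).$$

**Proof.** Take A = 0 and omit the argument k. Put V_i = W_{d−1}(B−i). Here W₁ is the indicator of [0, s], and W₂(t) = max(0, s+1−|t−s|). Let Z and Z̃ be the normalizing constants of the two laws. We use the identity F − F̃ = F(1−F̃) − F̃(1−F).

*Case 1: F̃ = F_{1,B}.* The two laws have weights V₀, …, V_s and V₁, …, V_{s+1}. We may assume 0 < k < s, since otherwise the right side vanishes and (P2) applies. Put S = V₁ + … + V_k and S′ = V_{k+1} + … + V_s. Then

$$Z\tilde Z(F-\tilde F)=(V_0+S)(S'+V_{s+1})-SS'\ \ge\ (V_0+V_{s+1})\min(S,S').$$

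We claim that V_i ≤ V₀ + V_{s+1} for 1 ≤ i ≤ s. For d = 2, an interval of s+1 integers that meets [1, s] contains 0 or s+1. For d = 3, either V is monotone on [0, s+1], or its peak lies there and V₀ + V_{s+1} = s+1.

Hence max(S, S′) ≤ s(V₀ + V_{s+1}). The displayed quantity is therefore at least SS′/s = Z Z̃ F̃(1−F)/s.

*Case 2: F̃ = F_{0,B+1} and d = 2.* The law is uniform on [0, s] ∩ [B−s, B], and the second interval is shifted by one. This is Case 1 with the two intervals exchanged.

*Case 3: F̃ = F_{0,B+1} and d = 3.* Put Ṽ_i = W₂(B+1−i). Both laws are supported on the interval

$$I=\{i\in[0,s]:\ -1\le B-i\le 2s\}.$$

Its size M is B+2 if B < s, is 3s−B+1 if B ≥ 2s, and is s+1 otherwise. In each case all the weights V_i and Ṽ_i on I are at most M.

Let i < j be in I. If B−j < s ≤ B−i, then V_iṼ_j − Ṽ_iV_j = 2s+2−(j−i). Otherwise it equals j−i. So it is always at least j−i. Suppose I has p points that are at most k, and p′ other points. Then

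$$Z\tilde Z(F-\tilde F)\ge\sum_{i\le k<j}(j-i)=pp'M/2,\qquad Z\tilde Z\,\tilde F(1-F)\le pp'M^2 .$$

The lemma follows from 2M ≤ 4s. ∎

Draw K and K̃ from F and F̃ with the same uniform number. By (P2), and because F_{A+1,B+1} is the translate of F by one, K ≤ K̃ ≤ K + 1.

**Lemma 3.4.** *Suppose that γ(K) and γ̃(K̃) have mean zero, that |γ(K)| ≤ 1/2, and that |γ̃(K̃) − γ(K)| ≤ 1/(20s). Then, for every k,*

$$E[1+\tilde\gamma(\tilde K);\ \tilde K\le k]\ \le\ E[1+\gamma(K);\ K\le k].$$

**Proof.** Put Δ = F(k) − F̃(k). The right side minus the left side is

$$E[1+\gamma(K);\ K\le k<\tilde K]-E[\tilde\gamma(\tilde K)-\gamma(K);\ \tilde K\le k].$$

The first expectation is at least Δ/2. The integrand of the second has mean zero, so that expectation is at most min(F̃, 1−F̃)/(20s). By Lemma 3.3,

$$\min(\tilde F,1-\tilde F)\le2\tilde F(1-\tilde F)=2\tilde F(1-F)+2\tilde F\Delta\le10s\Delta .\qquad ∎$$

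**Lemma 3.5.** *The update function φ is monotone on Γ.*

**Proof.** If h ≤ h̃ are distinct paths, some height of h can be raised by one to give a path that is still below h̃. To find it, take a maximal run of indices on which h̃ − h is largest, and choose the first index i in the run with i = n or x_{i+1} > 0. It therefore suffices to treat the case in which h̃ is h with one height h_i raised by one. Pair moves are already known to be monotone.

*The move M″_j.* If i = j+1, the outputs agree. If i ∈ {j, j+2}, apply Lemma 3.4 with d = 2 and the tilt εg″_j. Its hypotheses hold by Lemma 3.2.

For any other i, the two paths have the same admissible values of h_{j+1}. By (3.2), g_j changes by

$$(\tilde z-z)(n-j-1)(x_{j+1}-x_{j+2})+\mathbf 1\{i=j-1\}\,b_j .$$

This is an increasing function of h_{j+1}. The density thus changes by an increasing function of mean zero, which lowers the distribution function.

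*The move M′_j.* If i ∉ {j−1, j+2}, the two laws of the new h_j agree, by Lemma 3.2(1). Otherwise apply Lemma 3.4 with d = 3 and the tilt εg′_j. To check its last hypothesis, insert K and K̃ at position j and fill position j+1 by a common pair move. The resulting paths differ by 0 or 1 in every coordinate, so Lemma 3.2(2) applies. The new values of h_j are therefore ordered, and the final pair move preserves the order. ∎

**Proof of Theorem 3.1.** On Ξ we have z = x₁ and b_{n−1} = 0, so G₁ = G_{n−1} = 0. By (3.1), π is stationary.

With positive probability, M′_j gives the least admissible values to (h_j, h_{j+1}). Finitely many such moves take X_U to X_L, and they fix X_L. Hence T∗ is almost surely finite. Now apply Lemma 3.5 and Theorem 2.1. ∎

### 3.3 Running time of the algorithm

Fix α ∈ (0, 1/2].

**Condition 3.1.** All column sums equal s, and αN ≤ r ≤ (1−α)N.

**Theorem 3.6.** *There are constants C and n₀, depending only on α, such that E[T∗] ≤ Cn² ln N under Condition 3.1 for all n ≥ n₀. Algorithm 1 then makes O(n² ln N) updates in expectation.*

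For the rest of this section n is large, and all constants depend only on α. A quantity is *negligible* if it is O(n⁻¹⁰). A *test function* is an increasing function f: Γ → [0, 1]. Let μ_t be the law at time t of the chain started from X_U, and put

$$\delta(\mu,\nu)=\max\{\mu f-\nu f:\ f\text{ a test function}\}.$$

We bound μ_t from above by laws whose end heights are too large, which we call barriers. For such a law, the boundary terms in (3.1) have the effect of lowering an end height. The first barrier lowers its left end, and the second lowers its right end. The steps of types (a) and (b) remove the small excess that remains at each end.

For J ⊂ {0, …, n} and a test function f, define

$$f_J(h)=\max\{f(y):\ y\in\Xi,\ y_j\le h_j\text{ for all }j\in J\},\qquad\max\emptyset=0 .$$

This is a test function that depends only on the heights in J.

**Lemma 3.7.** *Let ν and ν′ be laws on Γ. Suppose that, with ν′-probability at least 1 − η, we have h_j ≥ X_U(j) for all j ∉ J. Suppose also that νPf ≤ ν′f + η for all test functions that depend only on the heights in J. Then δ(μ_{t+1}, ν′) ≤ δ(μ_t, ν) + 2η.*

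**Proof.** We have f ≤ f_J on Ξ, and f_J ≤ f on the stated event. Also Pf_J is a test function. Therefore

$$\mu_{t+1}f\le\mu_tPf_J\le\nu Pf_J+\delta(\mu_t,\nu)\le\nu'f+2\eta+\delta(\mu_t,\nu).\qquad ∎$$

The moving end of a barrier is smoothed as follows. Put

$$\ell=\ln n,\qquad w=\ell s,\qquad H=\ell^3s,\qquad\Phi(\xi)=1/(1+e^{-\xi}).$$

Let Λ be a random variable with distribution function Φ, clipped to [−ℓ², ℓ²]. For real u and integer a,

$$\Pr(\lfloor u+w\Lambda\rfloor\ge a)=\Phi((u-a)/w)+O(e^{-\ell^2}).\tag{3.3}$$

The error is negligible, and it is zero if |u−a| < H. We also use

$$\Phi'(\xi)\le e^{-|\xi|},\qquad e^{-|y|}\le\Phi'(\xi+y)/\Phi'(\xi)\le e^{|y|}.\tag{3.4}$$

**Lemma 3.8.** *There is a time t₁ = Θ(n²) such that, with μ_{t₁}-probability 1 − O(n⁻⁸), we have h_j ≤ (1−α/5)sj for all j ≥ L.*

**Proof.** Put ζ = αs/4 and ρ = s − ζ. Take independent increments with Pr(x = i) proportional to e^{θi} on {0, …, s}, where θ > 0 makes the mean equal to ρ.

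The variable s − x is a geometric variable conditioned to be at most s. Hence ζ ≤ 1/(e^θ − 1) ≤ 1/θ, and θs ≤ 4/α. Every value thus has probability at least e^{−4/α}/(s+1), and the variance satisfies σ² = Ω(s²).

For 2H ≤ u ≤ N + 2H, let ν_u be the law of a path with these increments and an independent initial height h₀ = ⌊u + wΛ⌋. Then s ≤ h₀ ≤ 2N, so z = s. The weight of a path depends only on its end heights, so (3.1) applies.

Take J = {2, …, n−2}. By (P4), the first hypothesis of Lemma 3.7 holds for every ν_u with negligible η. We now check the second.

Put y_i = x_i − ρ and D = nρ − r ≥ 3αN/4. Then

$$G_1=(\zeta-y_1)\bigl(h_0+D+y_1+(n-1)y_2\bigr),$$

$$G_{n-1}=(\zeta-y_{n-1})(h_0+D+y_1+\dots+y_n).$$

The average of G₁ − G_{n−1} over the last two increments is R − h₀y₁ − ζ(y₃ + … + y_{n−2}), where

$$R=(n-2)\zeta y_2-Dy_1-(n-1)y_1y_2-y_1^2+\sigma^2 .$$

Let f be a test function of the heights in J. It is increasing in each increment, so E[f y_i | h₀] ≥ 0. Consequently

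$$\nu_uPf\le E[(1+\kappa R)\,\bar f(h_2)],$$

where f̄ is the average of f over x₃, …, x_{n−2}. The function f̄ is increasing, takes values in [0, 1], and does not depend on u. It is thus a convex combination of indicators 1{h₂ ≥ a}, and it suffices to treat these.

Put Y = x₁ + x₂ and ξ = (u−a)/w. We have E[R] = 0, |R| = O(ns²), and

$$E[RY]=\sigma^2\bigl((n-2)\zeta-D\bigr)-E[y_1^3]\le-\sigma^2\alpha N/2+s^3=-\Omega(ns^3).$$

By (3.3) and (3.4), up to a negligible error,

$$\Pr(h_2\ge a\mid x_1,x_2)=\Phi(\xi)+\frac{\Phi'(\xi)}{w}\bigl(Y+O(s/\ell)\bigr).$$

So there is a constant c₁ ∈ (0, 1) such that, up to a negligible error,

$$\kappa\,E[R;\ h_2\ge a]\le-c_1\,\frac sn\cdot\frac{\Phi'(\xi)}{w}.$$

On the other hand, lowering u by Δ ≤ s lowers Pr(h₂ ≥ a) by at most 2ΔΦ′(ξ)/w plus a negligible error. Lemma 3.7 therefore applies to ν_u and ν_{u−Δ}, with negligible η, whenever 0 ≤ Δ ≤ c₁s/(2n).

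For u = N + 2H every path of the barrier lies above X_U, so δ(μ₀, ν_u) = 0. After t₁ = Θ(n²) steps we reach u = 2H, with δ(μ_{t₁}, ν_{2H}) = O(n⁻⁸). Under ν_{2H} we have h₀ ≤ 3H ≤ αsL/40. By (P4), except with negligible probability,

$$h_j\le(\rho+\alpha s/20)j=(1-\alpha/5)sj\qquad\text{for all }j\ge L.$$

The failure of this event is increasing, so the bound transfers to μ_{t₁}. ∎

Let Q₋f be the average of f over the admissible h₁, …, h_{L−1}, with the other heights fixed. Define Q₊f in the same way with h_{n−L+1}, …, h_{n−1}. By (P2), both operators preserve test functions.

**Lemma 3.9.** *For t ≥ n and every test function f,*

$$\mu_tf\le\mu_tQ_+f+O(\ell n^{-1/5}).$$

*The same holds with Q₋ in place of Q₊ if f depends only on h₀, …, h_L.*

**Proof.** We first consider the pair chain on L columns, with any fixed total b and any initial path. We claim that after at least L³ℓ steps, the mean of an increasing function with values in [0, 1] exceeds its uniform mean by at most O(L²/n). The bound does not depend on s or b.

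Put ω = min(s, b, Ls−b). We may assume that ω > 0 and that the initial path is the greatest one. Each height has a range of length at most Lω. Couple the chain with a stationary copy Y, and put k = ⌊ω/n⌋. By (P1) and Markov's inequality, the probability that some height exceeds that of Y by more than k is at most

$$L^4\omega n^{-4}/(k+1)\le L^4/n^3.$$

Next we bound the atoms of the first increment of Y. Every path has a column j ≠ 1 with

$$\min(x_1+x_j,\ 2s-x_1-x_j)\ge\omega/L.$$

Indeed, take the largest other increment if x₁ ≤ s/2, and the smallest otherwise. Given all increments except x₁ and x_j, the variable x₁ is uniform on one more value than this minimum. A union bound over j gives Pr(x₁ = i) ≤ L²/ω for every i. The same bound holds for x_L.

Adding k to all interior heights of Y thus gives a path, except with probability at most 2kL²/ω ≤ 2L²/n. The operation is injective, so each path is obtained with at most its uniform probability. Together with the coupling, this proves the claim.

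Now consider the last ⌈8L³ℓ⌉ ≤ n steps before time t. Except with probability O(L⁴ℓ/n) = O(ℓn^{−1/5}), both of the following hold:

- each of the types (a) and (b) occurs at least L³ℓ times;
- no tilted move has j ≤ L or j ≥ n−L−1.

Condition on the state before these steps, on their types, and on the indices of the tilted moves. On the event above, the first L columns follow the pair chain with h_L fixed. The claim gives the assertion for Q₋.

The last L columns also follow the pair chain with fixed ends, and no other step reads their interior heights. We may therefore condition in addition on the final values of h₀, …, h_{n−L}. The claim then gives the assertion for Q₊. ∎

**Lemma 3.10.** *Let αN/10 ≤ B ≤ (1−α/10)N. Under β_{0,B}, every value of (x_{n−1}, xₙ) in {0, …, s}² has probability at least c₀/(s+1)², for a constant c₀ > 0. Moreover, every atom of h_{n−L} under π is O(1/(s√L)).*

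**Proof.** Count the vectors of sum k+1 with one marked unit, and remove that unit. This gives

$$(k+1)W_m(k+1)\le(k+m)W_m(k).$$

Take m = n−2 and |k−B| ≤ 2s. Then W_m(k+1)/W_m(k) ≤ 1 + O(1/s). The symmetry W_m(k) = W_m(ms−k) gives the same bound for the reciprocal. The weights W_m(B − x_{n−1} − xₙ) are thus within a constant factor of one another, which proves the first assertion.

In particular Var_π(xₙ) = Θ(s²). By exchangeability,

$$\operatorname{Var}_\pi(h_{n-L})=\frac{L(n-L)}{n-1}\operatorname{Var}_\pi(x_n)=\Omega(Ls^2).$$

The law of h_{n−L} is proportional to W_{n−L}(a)W_L(r−a). It is log-concave, since convolutions and products preserve log-concavity. Every atom of a log-concave law on the integers is at most the reciprocal of its standard deviation [15, Theorem 1.1]. ∎

We now define the second barrier. For r + 3H ≤ u ≤ (1−α/8)N, let ψ_u be the mixture of the laws β_{0,B} with B = ⌊u + wΛ⌋.

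**Lemma 3.11.** *There is a time t₂ with n ≤ t₂ = O(n² ln n) such that δ(μ_{t₂}, ψ_{r+3H}) = O(ℓn^{−1/5}).*

**Proof.** *Starting the barrier.* Let u₀ = (1−α/8)N and a_j = ⌊(1−α/5)sj⌋. By (P4), under ψ_{u₀} we have h_j ≥ a_j for all j ≥ L, except with negligible probability. For a test function f put

$$f^*(h)=\max\{f(y):\ y\in\Xi,\ \ y_j\le h_j\ (j\le L),\ \ y_j\le a_j\ (j\ge L)\}.$$

When h₀ = 0, the function Q₋f* is an increasing function χ(h_L). Lemmas 3.8 and 3.9 give the following inequalities, each up to an error O(ℓn^{−1/5}):

$$\mu_{t_1}f\le\mu_{t_1}f^*\le\mu_{t_1}Q_-f^*\le\chi(a_L)\le\psi_{u_0}Q_-f^*=\psi_{u_0}f^*\le\psi_{u_0}f .$$

Thus δ(μ_{t₁}, ψ_{u₀}) = O(ℓn^{−1/5}).

*Moving the barrier.* Take J = {0, …, n−2}. Every B that occurs satisfies B ≥ r + s, so the first hypothesis of Lemma 3.7 holds surely. Every such B also satisfies B − r ≥ (u−r)/2 and lies in the range of Lemma 3.10.

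Since h₀ = 0, we have G₁ − G_{n−1} = (x_{n−1} − x₁)(B − r). Let f be a test function of the heights in J, and let m_u be the law of B. Put Y = x_{n−1} + xₙ = B − h_{n−2}. By (P3), Cov_B(x₁, f) ≥ 0, where the subscript refers to β_{0,B}. Equation (3.1) and exchangeability now give

$$\psi_uPf-\psi_uf\le\frac\kappa2\sum_Bm_u(B)(B-r)\operatorname{Cov}_B(Y,f).\tag{3.5}$$

The function E[f | h_{n−2}] is increasing and does not depend on B. On the right of (3.5), and in ψ_u f for every u, we may replace f by this function. It therefore suffices to treat f = 1{h_{n−2} ≥ a}. Put ξ = (u−a)/w.

The probability β_{0,B}(h_{n−2} ≥ a) is increasing in B. It is 0 for B < a and 1 for B ≥ a + 2s. So it is a convex combination of the indicators 1{B ≥ k} with a ≤ k ≤ a + 2s. By (3.3) and (3.4), for 0 ≤ Δ ≤ s,

$$\psi_uf-\psi_{u-\Delta}f\le2\Delta\Phi'(\xi)/w+O(n^{-10}).\tag{3.6}$$

Let p_B be the law of Y under β_{0,B}. Then

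$$-\operatorname{Cov}_B(Y,f)=\sum_{i\le B-a<j}(j-i)\,p_B(i)p_B(j)\ \ge0 .$$

If |ξ| ≥ ℓ² − 1, the bound (3.6) is negligible and the right side of (3.5) is nonpositive, which is all we need.

Otherwise, (3.3) and (3.4) give m_u(B) ≥ Φ′(ξ)/(2w) for a ≤ B ≤ a + 2s. By Lemma 3.10, p_B ≥ c₀p, where p is the law of the sum of two independent uniform variables on {0, …, s}. Hence

$$-\sum_{B=a}^{a+2s}\operatorname{Cov}_B(Y,f)\ \ge\ c_0^2\sum_{i<j}(j-i)^2p(i)p(j)=c_0^2\,\frac{s(s+2)}6 .$$

The right side of (3.5) is then at most −c₂(u−r)Φ′(ξ)/(n²w), for a constant c₂ ∈ (0, 1).

Comparing with (3.6), we see that Lemma 3.7 applies to ψ_u and ψ_{u−Δ}, with negligible η, whenever 0 ≤ Δ ≤ c₂(u−r)/(2n²). Since (u₀−r)/(3H) ≤ n, we reach u = r + 3H in O(n² ln n) steps. The errors added along the way total O(n⁻⁷). ∎

**Proof of Theorem 3.6.** Let f be a test function. Put J = {0, …, n−L} and f* = (Q₊f)_J. On Ξ, the function Q₊f is an increasing function of the heights in J, so f* = Q₊f there. In particular πf* = πf. Lemmas 3.9 and 3.11 give

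$$\mu_{t_2}f\le\psi_{r+3H}f^*+O(\ell n^{-1/5}).$$

Under ψ_{r+3H} we have r ≤ B ≤ r + 4H. By (P2), β_{0,B} is stochastically below β_{B−r,B}, which is π translated by B − r. The function E[f* | h_{n−L}] is increasing and is the same under β_{0,B} and under π. So Lemma 3.10 gives

$$\beta_{0,B}f^*-\pi f^*\le\max_a\pi\bigl(a-(B-r)\le h_{n-L}<a\bigr)=O\bigl(H/(s\sqrt L)\bigr).$$

We conclude that δ(μ_{t₂}, π) = O(ℓ³n^{−1/10}). The bound persists at later times, because π is stationary and P preserves test functions.

Exchanging the two rows replaces x_j by s − x_j and r by N − r. This reverses the order. It also changes the signs of both x₁ − x_j and b_j, so it preserves G_j and the transition probabilities. The corresponding bound from below therefore holds for the chain started from X_L.

Any increasing f: Ξ → [0, 1] extends to a test function, namely f_J with J = {0, …, n}. Hence there is T = O(n² ln n) such that every increasing f: Ξ → ℝ satisfies

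$$P^Tf(X_U)-P^Tf(X_L)\le n^{-1/11}\bigl(f(X_U)-f(X_L)\bigr).$$

Since P^T f is again increasing, this inequality can be iterated. Take f = Σ_j h_j. Its range has length at most nN, and its values at distinct comparable tables differ by at least 1. Thus Pr(T∗ > kT) ≤ nN·n^{−k/11}, and

$$E[T_*]=O\!\left(T\,\frac{\ln(nN)}{\ln n}\right)=O(n^2\ln N).$$

Algorithm 1 makes at most 8T∗ updates. ∎

## 4 Lower bounds for local chains

In this section the choice of columns and of their new entries may depend on the whole current table.

**Theorem 4.1.** *Fix α and q ≥ 2, assume Condition 3.1, and let n be large. Consider an ergodic chain on Ξ with stationary distribution π that satisfies one of the following:*

- *(A) it is q-local;*
- *(B) it is monotone, s ≥ n, and every transition is q-local or changes exactly two columns.*

*Then τ = Ω(n²). If the chain is reversible, then τ = Ω(n³). The same bounds hold for E[T∗] under every update function. The constants depend only on α and q.*

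**Theorem 4.2.** *Let s = 1. Every monotone 2-local chain on Ξ with stationary distribution π is reversible.*

For case (B) we show that monotonicity restricts moves between distant columns.

**Lemma 4.3.** *Suppose that a chain P on Ξ is monotone, and that every transition is q-local or changes exactly two columns. Then a transition that changes columns i and j with j − i ≥ q transfers only one unit.*

**Proof.** Let I = {i, …, j−1}. Suppose that some transition from h lowers all heights in I by at least 2. Let h′ ∈ Ξ be obtained from h by lowering one height by one. The set

$$\mathcal D=\{y\in\Xi:\ y_k\le h_k-2\text{ for all }k\in I\}$$

is decreasing, so P(h′, 𝒟) ≥ P(h, 𝒟) > 0.

A transition from h′ into 𝒟 lowers all the heights in I, and there are at least q of them. It is not q-local, so it changes two columns and lowers these heights by a common amount. That amount is at least 2, because h and h′ agree somewhere on I.

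Thus h′ has the same property as h. Repeating the argument, so does X_L, which is impossible. Raising heights is treated symmetrically. ∎

**Proof of Theorem 4.1.** Let f = Σ_j h_j. A q-local transition changes f by at most q²s. In case (B), Lemma 4.3 shows that every other transition changes it by at most n ≤ s. By exchangeability and Lemma 3.10,

$$\operatorname{Var}_\pi f=\frac{n^2(n+1)}{12}\operatorname{Var}_\pi(x_n)=\Theta(n^3s^2).$$

We have X_U(j) ≥ jr/n for all j, with an excess of at least αN/3 for n/3 ≤ j ≤ 2n/3. So f(X_U) − πf = Ω(n²s). The chain started from X_U needs Ω(n²) steps to halve this excess. By Chebyshev's inequality, the states it can reach before then have π-measure O(1/n). Hence τ = Ω(n²).

If the chain is reversible, the variational formula bounds its spectral gap γ by (q²s)²/(2 Var_π f) = O(n⁻³). The standard inequality τ ≥ (1/γ − 1) ln(e/2) [16, Theorem 12.5] gives τ = Ω(n³). The assertion about T∗ follows from Theorem 2.1. ∎

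**Proof of Theorem 4.2.** Each transition changes at most one height, by ±1. Let v_j(h) be the expected change of h_j in one step, and put

$$S(j,k)=E_\pi[v_jh_k]\qquad(1\le j\le n-1,\ \ 0\le k\le n).$$

Stationarity gives E_π[v_j] = 0, so S(j,0) = S(j,n) = 0. Applied to the function h_jh_k, it gives

$$S(j,k)+S(k,j)=0\qquad\text{for distinct interior }j,k.\tag{4.1}$$

The drift v_j vanishes unless h_{j+1} − h_{j−1} = 1. Hence S(j,j+1) − S(j,j−1) = E_π[v_j] = 0. Starting from S(1,0) = 0 and using (4.1), we obtain S(j,j±1) = 0 for all j.

Let k be interior with |k−j| ≥ 2, and let e_k be the k-th unit vector. Then

$$2S(j,k)-S(j,k-1)-S(j,k+1)=\frac1{|\Xi|}\sum_{h:\ h,\,h+e_k\in\Xi}\bigl(v_j(h+e_k)-v_j(h)\bigr).\tag{4.2}$$

Every summand is nonnegative, by monotonicity. So S(j,·) is concave on [0, j−1] and on [j+1, n]. It vanishes at the ends of these intervals, and is therefore nonnegative on them. By (4.1), S(j,k) = 0 for all k ≠ j, and every summand in (4.2) is zero.

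Two tables with the same values of h_{j−1}, h_j and h_{j+1} are connected by unit changes at sites k with |k−j| ≥ 2. So v_j depends only on these three heights. From a given table, h_j can move in at most one direction, so |v_j| is the probability of that move.

It follows that all admissible moves raising h_j from a to a+1 have one common probability, and all their reversals have another. These are the only transitions across the boundary of {h_j ≤ a}. The stationary flows across this boundary are equal and π is uniform, so the two probabilities agree. The transition matrix is therefore symmetric. ∎

## 5 Concluding remarks

For equal column sums and rows of bounded ratio, the best expected coalescence time of a monotone q-local chain, for fixed q ≥ 3, lies between Ω(n²) and O(n² ln N). When N is polynomial in n, the optimal exponent is therefore 2. The exponent 3 of [1, 3] is optimal among reversible local chains. Theorem 4.1 allows arbitrary selection probabilities, so the frequent updates near the two ends could not have produced the speed-up without the tilted moves.

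The result is asymptotic, and its constants are far too large for practical use. Three questions remain open.

- Can the factor ln N between the upper and lower bounds be removed?
- Is there such a chain for unequal column sums? Our stationarity proof uses the exchangeability of neighbouring columns.
- Is there such a chain for the discretized Dirichlet distribution? There an increment can be n times its typical size, so the bounds of Lemma 3.2 are too weak.

## References

1. The source thesis on perfect sampling of two-rowed contingency tables and of the discretized Dirichlet distribution (in Japanese), Chapters 2–5 and Appendix B.
2. J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms* 9 (1996).
3. S. Kijima and T. Matsui, Polynomial time perfect sampling algorithm for two-rowed contingency tables, *Random Structures Algorithms* 29 (2006).
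4. M. Dyer and C. Greenhill, Polynomial-time counting and sampling of two-rowed contingency tables, *Theoret. Comput. Sci.* 246 (2000).
5. D. B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, *Ann. Appl. Probab.* 14 (2004).
6. H. Lacoin, Mixing time and cutoff for the adjacent transposition shuffle and the simple exclusion, *Ann. Probab.* 44 (2016).
7. C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating Gaussian diffusions, *Ann. Appl. Probab.* 3 (1993).
8. P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.* 10 (2000).
9. S. C. Kapfer and W. Krauth, Irreversible local Markov chains with rapid convergence towards equilibrium, *Phys. Rev. Lett.* 119 (2017).
10. Z. Lei and W. Krauth, Mixing and perfect sampling in one-dimensional particle systems, arXiv:1806.06786.
11. S. DeSalvo and J. Y. Zhao, Random sampling of contingency tables via probabilistic divide-and-conquer, arXiv:1507.00070.
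12. OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint, 2026.
13. P. Caputo, F. Martinelli and F. L. Toninelli, Mixing times of monotone surfaces and SOS interfaces: a mean curvature approach, *Comm. Math. Phys.* 311 (2012).
14. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
15. S. G. Bobkov, A. Marsiglietti and J. Melbourne, Concentration functions and entropy bounds for discrete log-concave distributions, arXiv:2007.11030.
16. D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.
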